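\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\kb}{\mathcal{K}}
\newcommand{\ont}{\mathcal{O}}
\newcommand{\prog}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\KA}{\mathsf{KA}}
\newcommand{\OB}{\mathsf{OB}}
\newcommand{\lfp}{\mathsf{lfp}}
\newcommand{\gfp}{\mathsf{gfp}}
\newcommand{\Mod}{\mathsf{Mod}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\IFP}{\mathit{IFP}}
\newcommand{\CFP}{\mathit{CFP}}
\newcommand{\Base}{\mathit{Base}}
\newcommand{\Blk}{\mathit{OpBlock}}
\newcommand{\bP}{\mathbf{P}}
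\newcommand{\bN}{\mathbf{N}}
\newcommand{\lpnot}{{\sim}}
\newcommand{\ck}{\omega_1^{\mathrm{CK}}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\hkbfs}{HKB$^{\mathrm{FS}}$}

\title{An Exact Fixpoint Semantics for MKNF Hybrid Knowledge Bases with Function Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MKNF Hybrid Knowledge Bases (HKBs) combine an ontology with a finite normal logic program, which we read through its grounding.
Alberti et al.\ defined an iterated fixpoint for HKBs with function symbols and proved that, in the function-free case, it equals the alternating fixpoint partition.
That partition gives the well-founded MKNF model only if the HKB is coherent.
In this paper, we remove both restrictions.
We extend the equality to function symbols by transfinite iteration, and we define an arithmetical operator on sets of clauses whose least fixpoint gives the well-founded MKNF model of every HKB that has one.
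For such an HKB, the new operator is needed only up to a computable ordinal, after which the operator of Alberti et al.\ completes the model.
We also show that having a well-founded model is a $\Pi^1_1$-complete property.
Finally, clauses of unbounded length are necessary: over any satisfiable equality-free ontology that contradicts some finite set of facts, no sound, monotonic, $\Sigma^1_1$-definable operator on three-valued interpretations, or on clauses of bounded length, reaches all well-founded models.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many domains call for open-world knowledge, as expressed in Description Logics (DLs), together with closed-world knowledge, as expressed in Logic Programming.
The Hybrid Knowledge Bases (HKBs) of Motik and Rosati \cite{MR} provide both within the logic of Minimal Knowledge with Negation as Failure (MKNF) \cite{Lif}.
Knorr et al.\ \cite{KAH} defined their three-valued models, their well-founded model, and an alternating fixpoint construction.

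Function symbols are needed to speak of unbounded objects, such as sequences of events.
Alberti, Zese, Riguzzi and Lamma \cite{AZRL} introduced HKBs with function symbols ({\hkbfs}s) and took as their semantics the least fixpoint of an operator $\IFP$; a probabilistic extension followed in \cite{ALRZ}.
The main theorem of \cite{AZRL} says that this fixpoint agrees with the alternating fixpoint partition when the HKB is function-free.

That theorem leaves two gaps.
First, it does not relate the fixpoint to MKNF models when function symbols are present.
Second, Liu and You \cite{LY17} showed that the alternating fixpoint gives the well-founded model only for a subclass of HKBs, called coherent.
Stronger operators have been proposed for the function-free case \cite{JLY,LY22,KY}, and a recent general procedure \cite{NRG} resorts to guessing and checking finite partitions when its operators fail.
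We know of no fixpoint construction that reaches the well-founded model of every \hkbfs{} that has one.

In this paper, we close both gaps. With rules read through their grounding, we prove the following.
\begin{enumerate}
\item The theorem of \cite{AZRL} holds for all {\hkbfs}s and at every ordinal stage, once the alternating fixpoint is continued transfinitely (Theorem~\ref{thm:transfinite}). This step is short.
\item An arithmetical operator $\CFP$ on sets of clauses derives exactly the clauses that hold in all three-valued MKNF models. It therefore yields the well-founded model whenever there is one, and at each stage it derives at least as much as $\IFP$ (Theorem~\ref{thm:exact}).
\item An \hkbfs{} has a well-founded model if and only if one obtains a model by iterating $\CFP$ up to some computable ordinal and then closing under $\IFP$ (Theorem~\ref{thm:seed}). This property is $\Pi^1_1$-complete, and no single computable ordinal serves for all {\hkbfs}s (Corollary~\ref{cor:sharp}).
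\item Satisfiable equality-free ontologies fall into two classes. Either $\IFP$ already gives the well-founded model for every program, or no sound monotonic $\Sigma^1_1$ operator on clauses of bounded length reaches all well-founded models (Theorem~\ref{thm:width}). In the second case, the approach of \cite{LY22}, which refines the approximator, cannot be made complete by any hyperarithmetical approximator (Corollary~\ref{cor:sharp}).
\end{enumerate}
These results concern definability, not algorithms: with function symbols, the well-founded semantics is $\Pi^1_1$-complete even without an ontology \cite{Sch}.
They show that dropping coherence does not raise this complexity.

Several ingredients come from earlier work.
The fixpoint description of three-valued models is due to Liu and You \cite{LY17,LY22} in the function-free case.
Supports come from the proof schemes of Marek, Nerode and Remmel \cite{MNR}.
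An infinitary rule for skeptical reasoning with two-valued stable models was used by Milnikel \cite{Mil}; $\CFP$ adapts that idea, and its completeness proof follows the classical omitting types argument.
The seeds of Section~\ref{sec:seeds} resemble Dung's admissible sets \cite{Dung}, and the lower bound uses the familiar device of sharing a bit as a parity.

Section~\ref{sec:background} recalls the background.
Section~\ref{sec:cfp} defines the new operator, Section~\ref{sec:properties} proves the results above, and Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}

\subsection{MKNF-based Hybrid Knowledge Bases}

An \hkbfs{} is a pair $\kb=\pair\ont\prog$.
The ontology $\ont$ is a finite set of DL axioms, of which we use only the translation into a first order sentence $\pi(\ont)$.
We call $\ont$ \emph{equality-free} if equality does not occur in $\pi(\ont)$, as is the case for $\mathcal{ALC}$ inclusion and membership axioms.
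The program $\prog$ is a finite set of rules
\[ h\leftarrow a_1,\dots,a_n,\lpnot b_1,\dots,\lpnot b_r \]
whose atoms may contain function symbols, but not equality.
An atom is a \emph{DL-atom} if its predicate occurs in $\ont$.
Rules are \emph{DL-safe}: each variable occurs in a positive body atom that is not a DL-atom.

As in \cite{AZRL}, the semantics is defined on the grounding of $\prog$ over the ground terms of $\kb$ (a constant is added if there is none).
The countable set of atoms in the grounding, the \emph{known atoms}, is denoted by $\KA$.
For $S\subseteq\KA$ we put $\OB_S=\{\pi(\ont)\}\cup S$.

We make the standard name assumption \cite{MR}: first order interpretations are Herbrand interpretations with countably many additional constants, in which equality is a congruence.
An \emph{interpretation pair} $(M,N)$ consists of sets of such interpretations with $\emptyset\neq N\subseteq M$.
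Given two interpretation pairs $(M',N')$ and $(M,N)$ and a first order sentence $\psi$:
\begin{itemize}
\item $\mathbf{K}\psi$ is true if $\psi$ holds throughout $M'$, false if $\psi$ fails somewhere in $N'$, and undefined otherwise;
\item $\mathbf{not}\,\psi$ is true if $\psi$ fails somewhere in $N$, false if $\psi$ holds throughout $M$, and undefined otherwise.
\end{itemize}
A ground rule is true if the value of $\mathbf{K}h$ is at least the minimum of the values of the $\mathbf{K}a_i$ and $\mathbf{not}\,b_j$, in the order false $<$ undefined $<$ true.
We say that $(M',N')$ \emph{satisfies $\kb$ relative to} $(M,N)$ if $\mathbf{K}\pi(\ont)$ and all ground rules are true.

\begin{definition}[\cite{KAH}]
An interpretation pair $(M,N)$ is a \emph{three-valued MKNF model} of $\kb$ if it satisfies $\kb$ relative to itself, and no other pair $(M',N')$ with $M\subseteq M'$ and $N\subseteq N'$ (and with $M'=N'$ if $M=N$) satisfies $\kb$ relative to $(M,N)$.
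It is the \emph{well-founded model} if, moreover, $M_1\subseteq M$ and $N\subseteq N_1$ for every three-valued MKNF model $(M_1,N_1)$.
\end{definition}

For equality-free ontologies, quantifying the rules universally instead of grounding them gives the same models (Appendix~\ref{app:models}).

\subsection{Alternating and iterated fixpoints}

For $S\subseteq\KA$, the positive program $\prog/S$ consists of the ground rules with no $b_j$ in $S$, with their negative literals deleted.
The program $\prog/\!/S$ keeps those rules of $\prog/S$ whose head $h$ satisfies $\OB_S\not\models\neg h$.
Let $T_{\kb/S}(X)$ consist of the heads of the rules of $\prog/S$ with body in $X$, together with the known atoms entailed by $\OB_X$, and define $T_{\kb/\!/S}$ likewise.
Put
\[ \Gamma(S)=\lfp(T_{\kb/S}),\qquad \Gamma'(S)=\lfp(T_{\kb/\!/S}). \]
Both maps reverse inclusions, and $\Gamma'(S)\subseteq\Gamma(S)$.
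We continue the sequences of \cite{KAH} through the ordinals:
\[ \bP_0=\emptyset,\quad \bN_0=\KA,\quad \bP_{\alpha+1}=\Gamma(\bN_\alpha),\quad \bN_{\alpha+1}=\Gamma'(\bP_\alpha), \]
with $\bP_\lambda=\bigcup_{\alpha<\lambda}\bP_\alpha$ and $\bN_\lambda=\bigcap_{\alpha<\lambda}\bN_\alpha$ at limits.
The first sequence increases and the second decreases; their final values are $\bP_\infty$ and $\bN_\infty$.
For function-free $\kb$ these are reached at a finite stage and form the \emph{alternating fixpoint partition}.

An \emph{interpretation for $\kb$} is a pair $\cI=\pair{I_T}{I_F}$ of subsets of $\KA$, the true and the false atoms.
We write
\[ \cI^0=I_T,\qquad \cI^1=\KA\setminus I_F, \]
and call $\cI$ \emph{three-valued} if $\cI^0\subseteq\cI^1$.
Overlapping pairs are admitted because we do not assume coherence.
Interpretations form a complete lattice under inclusion of $I_T$ and of $I_F$, with order $\le$ and join $\sqcup$.

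\begin{definition}[\cite{AZRL}]\label{def:ifp}
Let $\cI=\pair{I_T}{I_F}$ and $a\in\KA$.
\begin{itemize}
\item $a\in\mi{OpTrue}_\cI(\mi{Tr})$ if $\OB_{I_T\cup\mi{Tr}}\models a$, or some ground rule for $a$ has all $a_i$ in $I_T\cup\mi{Tr}$ and all $b_j$ in $I_F$.
\item $a\in\mi{OpFalse}_\cI(\mi{Fa})$ if $\OB_{\KA\setminus(I_F\cup\mi{Fa})}\not\models a$ and, in addition, either $\OB_{I_T}\models\neg a$ or every ground rule for $a$ has some $a_i$ in $I_F\cup\mi{Fa}$ or some $b_j$ in $I_T$.
\end{itemize}
The iterated fixpoint operator is $\IFP(\cI)=\pair{\lfp(\mi{OpTrue}_\cI)}{\gfp(\mi{OpFalse}_\cI)}$.
\end{definition}

The inner operators are monotonic in their argument and in $\cI$, so $\IFP$ is monotonic.
As usual, $\Phi\uparrow\alpha$ denotes the $\alpha$-th iterate of a monotonic operator $\Phi$ from the bottom element.

\begin{definition}
An interpretation $\cI$ is \emph{stable} if it is three-valued, $\OB_{\cI^1}$ is satisfiable, and $\cI^i=\Gamma(\cI^{1-i})$ for $i=0,1$.
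The \hkbfs{} $\kb$ is \emph{coherent} if $\pair{\bP_\infty}{\KA\setminus\bN_\infty}$ is stable.
\end{definition}

Let $\Mod(S)$ be the set of first order interpretations that satisfy $\OB_S$.
The next result is known for finite groundings \cite{LY17,LY22}; Appendix~\ref{app:models} proves it in general.

\begin{proposition}\label{prop:models}
The map $\cI\mapsto(\Mod(\cI^0),\Mod(\cI^1))$ is a bijection from the stable interpretations onto the three-valued MKNF models of $\kb$, under which $\mathbf{K}a$ has the value that $a$ has in $\cI$.
The image of $\cI$ is the well-founded model if and only if $\cI$ is the least stable interpretation.
\end{proposition}

We therefore identify the well-founded model with the least stable interpretation.
For function-free HKBs, our notion of coherence is that of \cite{LY17}.

\subsection{Definability}

Finite objects, including {\hkbfs}s, are coded by natural numbers.
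A relation is \emph{arithmetical} if it is definable with number quantifiers only.
It is $\Pi^1_1$ (resp.\ $\Sigma^1_1$) if it is definable by a universal (resp.\ existential) set quantifier in front of an arithmetical formula, and \emph{hyperarithmetical} if it is both.
These classes are closed under $\wedge$, $\vee$, number quantifiers and substitution of arithmetically defined sets.
The least non-computable ordinal is $\ck$.
We use four classical facts \cite{Mos,Sacks}.
\begin{description}
\item[(R1)] (Kleene) There is a uniformly computable sequence of directed graphs $G_e$ on $\mathbb{N}$ such that $\{e\mid G_e\text{ has no infinite path from }0\}$ is $\Pi^1_1$-complete, and hence not $\Sigma^1_1$.
\item[(R2)] (Kreisel) Every $\Pi^1_1$ relation $R\subseteq\mathbb{N}^2$ contains a partial function that has the same domain as $R$ and a $\Pi^1_1$ graph.
\item[(R3)] (Kleene) If $R(e,X)$ is $\Pi^1_1$, so is ``$R(e,X)$ holds for some hyperarithmetical set $X$''.
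\item[(R4)] (Spector) Let $n\in\Phi_e(X)$ be defined by an arithmetical formula in which $X$ occurs only positively. Then the relation $n\in\lfp(\Phi_e)$ is $\Pi^1_1$, and $\lfp(\Phi_e)=\Phi_e\uparrow\ck$. For each fixed $\alpha<\ck$, the relation $n\in\Phi_e\uparrow\alpha$ is hyperarithmetical. Every hyperarithmetical subset of $\lfp(\Phi_e)$ is contained in $\Phi_e\uparrow\alpha$ for some $\alpha<\ck$.
\end{description}

\section{Clausal fixpoint semantics}\label{sec:cfp}

In this section, we introduce the language of clauses and then the operator.
A running example shows what $\IFP$ misses.

\begin{example}[Warranty]\label{ex:warranty}
On each day, a machine $m$ is serviced or not.
Its warranty covers neither modified nor neglected machines.
\[
\begin{array}{rll}
\prog= & \mi{day}(0). & \mi{day}(s(X))\leftarrow\mi{day}(X).\\
& \mi{service}(X)\leftarrow\mi{day}(X),\lpnot\mi{skip}(X). & \mi{skip}(X)\leftarrow\mi{day}(X),\lpnot\mi{service}(X).\\
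& \mi{modified}(m)\leftarrow\mi{service}(X). & \mi{logged}\leftarrow\mi{service}(X).\\
& \mi{neglected}(m)\leftarrow\lpnot\mi{logged}. & \\
& \mi{covered}(m)\leftarrow\lpnot\mi{void}. & \mi{void}\leftarrow\lpnot\mi{covered}(m).\\[2pt]
\ont= & \multicolumn{2}{l}{\mi{covered}\sqcap(\mi{modified}\sqcup\mi{neglected})\sqsubseteq\bot}
\end{array}
\]
Here $\lfp(\IFP)$ makes $\mi{day}(n)$ true for each numeral $n$ and leaves all other atoms undefined.
It is not stable, since $\OB_\KA$ is unsatisfiable.
We will see that $\kb$ nevertheless has a well-founded model, in which the warranty is void.
\end{example}

\subsection{Language}

For each $a\in\KA$ we introduce two propositional variables, $a^0$ (``$a$ is true'') and $a^1$ (``$a$ is not false'').
An interpretation $\cI$ is identified with the valuation in which $a^i$ holds if and only if $a\in\cI^i$.
A \emph{clause} is a finite set of literals over these variables, read as a disjunction.
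It is \emph{valid} if every stable interpretation satisfies it.
For finite $E\subseteq\KA$, we write $E^i$ for the clause $\bigvee_{b\in E}b^i$.
A set $\Theta$ of clauses determines, through its unit clauses, the interpretation
\[ U(\Theta)=\pair{\{a\mid a^0\in\Theta\}}{\{a\mid\neg a^1\in\Theta\}}. \]

\begin{definition}
A \emph{support} of $a\in\KA$ is a finite set $E\subseteq\KA$ such that $a\in\Gamma(\KA\setminus E)$.
\end{definition}

In words, $a$ can be derived once the literals $\lpnot b$ with $b\in E$ are granted.

\begin{lemma}\label{lem:support}
$a\in\Gamma(S)$ if and only if $a$ has a support disjoint from $S$.
\end{lemma}
\begin{proof}
If $E\cap S=\emptyset$, then $\Gamma(\KA\setminus E)\subseteq\Gamma(S)$.
Conversely, it suffices to show that the set $X$ of atoms with a support disjoint from $S$ is closed under $T_{\kb/S}$.
If a rule of $\prog/S$ has its body in $X$, the union of such supports of its body atoms and of its deleted negated atoms is a support of its head, disjoint from $S$.
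If $\OB_X\models a$, then by compactness finitely many atoms of $X$ suffice, and we take the union of their supports.
\end{proof}

\begin{definition}
The set $\Base$ consists of the clauses
\begin{description}
\item[(B1)] $\neg a^0\vee a^1$, for $a\in\KA$;
\item[(B2)] $a^i\vee E^{1-i}$, for $i\in\{0,1\}$, $a\in\KA$ and $E$ a support of $a$;
\item[(B3)] $\bigvee_{b\in B}\neg b^1$, for finite $B\subseteq\KA$ such that $\OB_B$ is unsatisfiable.
\end{description}
\end{definition}

By Lemma~\ref{lem:support} and compactness, these clauses say that $\cI$ is three-valued, that $\Gamma(\cI^{1-i})\subseteq\cI^i$, and that $\OB_{\cI^1}$ is satisfiable.
Hence $\cI$ is stable if and only if it satisfies $\Base$ and
\begin{equation}\label{eq:supported}
\text{for $i=0,1$, every $a\in\cI^i$ has a support disjoint from $\cI^{1-i}$.}
\end{equation}
An atom may have infinitely many minimal supports, so \eqref{eq:supported} involves infinite disjunctions.
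The operator below enforces it by iteration.

\subsection{The clausal fixpoint operator}

\begin{definition}\label{def:cfp}
For a set $\Theta$ of clauses, let
\begin{align*}
\Blk(\Theta)&=\{\,C\vee\neg a^i \mid \Base\cup\Theta\models C\vee E^{1-i}\text{ for every support $E$ of $a$}\,\},\\
\CFP(\Theta)&=\{\,C\mid \Base\cup\Theta\cup\Blk(\Theta)\models C\,\},
\end{align*}
where $C$ ranges over clauses, $a^i$ over variables, and $\models$ is propositional entailment.
\end{definition}

Like $\mi{OpFalse}$, the operator $\Blk$ rejects an atom when all its derivations are blocked.
The difference is that it can do so under a finite hypothesis, namely that $C$ fails.

\begin{proposition}\label{prop:arith}
$\CFP$ is monotonic.
The relation $C\in\CFP(\Theta)$ is defined, uniformly in $\kb$, by an arithmetical formula in which $\Theta$ occurs only positively.
\end{proposition}
\begin{proof}
By compactness, $\Gamma(\KA\setminus E)=T_{\kb/(\KA\setminus E)}\uparrow\omega$, and each of its atoms has a finite derivation.
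So being a support is recursively enumerable, and so is $\Base$.
A set of clauses entails $C$ if and only if some finite list of its members does, and this condition is arithmetical and positive in the set.
Substituting it in Definition~\ref{def:cfp} gives the formula, and positivity gives monotonicity.
\end{proof}

\begin{definition}[Clausal fixpoint semantics]
Let $\cU_\alpha=U(\CFP\uparrow\alpha)$.
The \emph{clausal fixpoint semantics} of $\kb$ is $\cU_\infty=U(\lfp(\CFP))$.
\end{definition}

By (R4), $\cU_\infty=\cU_{\ck}$, and truth and falsity in $\cU_\infty$ are $\Pi^1_1$, uniformly in $\kb$.

\begin{example}[Warranty cont.]
Let $C=\neg\mi{covered}(m)^1$.
For each numeral $n$, $\Base$ contains $\mi{modified}(m)^1\vee\mi{skip}(n)^0$ and $C\vee\neg\mi{modified}(m)^1$, so it entails $C\vee\mi{skip}(n)^0$.
In the same way, through $\mi{neglected}(m)$, it entails $C\vee\mi{logged}^0$.
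Every support $E$ of $\mi{logged}$ contains some $\mi{skip}(n)$ or $\mi{logged}$ itself; the latter case arises from derivations through an inconsistency.
By (B1), $\Base\models C\vee E^1$ for all these $E$, so $C\vee\neg\mi{logged}^0\in\Blk(\emptyset)$.
Thus $\CFP\uparrow1$ contains $C$ and, by (B2), $\mi{void}^0$.

Make $\mi{void}$ and all $\mi{day}(n)$ true.
Make $\mi{covered}(m)$ false, together with the $\mi{day}$, $\mi{service}$ and $\mi{skip}$ atoms whose argument is not a numeral.
The result is stable, and it is the well-founded model.
\end{example}

\section{Properties}\label{sec:properties}

In this section, we first extend the theorem of \cite{AZRL} to function symbols and then prove that $\CFP$ is exact.
The last two subsections determine how much of $\CFP$ is needed.

\subsection{The iterated fixpoint with function symbols}

\begin{lemma}\label{lem:ifp}
Let $X=\cI^0$ and $Y=\cI^1$.
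Then $\IFP(\cI)^0\supseteq\Gamma(Y)$, with equality if $X\subseteq\Gamma(Y)$, and $\IFP(\cI)^1\subseteq\Gamma'(X)$, with equality if $\Gamma'(X)\subseteq Y$.
\end{lemma}
\begin{proof}
Definition~\ref{def:ifp} gives $\mi{OpTrue}_\cI(S)=T_{\kb/Y}(X\cup S)$ and, by taking complements, $\KA\setminus\mi{OpFalse}_\cI(\KA\setminus S)=T_{\kb/\!/X}(Y\cap S)$.
Therefore
\begin{equation}\label{eq:ifp}
\IFP(\cI)^0=\lfp\bigl(S\mapsto T_{\kb/Y}(X\cup S)\bigr),\qquad
\IFP(\cI)^1=\lfp\bigl(S\mapsto T_{\kb/\!/X}(Y\cap S)\bigr),
\end{equation}
and the two inclusions follow.
If $X\subseteq\Gamma(Y)$, then $\Gamma(Y)$ is a fixpoint of the first operator in \eqref{eq:ifp}, which gives the first equality.
If $\Gamma'(X)\subseteq Y$, then $\IFP(\cI)^1\subseteq Y$, so $\IFP(\cI)^1$ is a fixpoint of $T_{\kb/\!/X}$, which gives the second.
\end{proof}

\begin{lemma}\label{lem:prime}
If $X\subseteq S$ and $\OB_X\not\models\neg h$ for all $h\in\Gamma(S)$, then $\Gamma(S)\subseteq\Gamma'(X)$.
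\end{lemma}
\begin{proof}
The set $Z=\Gamma(S)\cap\Gamma'(X)$ contains every known atom entailed by $\OB_Z$.
A rule of $\prog/S$ with body in $Z$ has its head in $\Gamma(S)$, so it belongs to $\prog/\!/X$, and its head is in $Z$.
Thus $Z$ is closed under $T_{\kb/S}$, and $\Gamma(S)\subseteq Z$.
\end{proof}

\begin{theorem}\label{thm:transfinite}
Let $\kb$ be any \hkbfs.
\begin{enumerate}
\item $\IFP\uparrow\alpha=\pair{\bP_\alpha}{\KA\setminus\bN_\alpha}$ for every ordinal $\alpha$. Hence $\lfp(\IFP)=\pair{\bP_\infty}{\KA\setminus\bN_\infty}$.
\item Every stable interpretation is a fixpoint of $\IFP$. Hence, if $\kb$ is coherent, $\lfp(\IFP)$ is its well-founded model.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (1) by induction; the cases of $0$ and of limits are immediate.
At a successor, $\bP_\alpha\subseteq\bP_{\alpha+1}=\Gamma(\bN_\alpha)$ and $\Gamma'(\bP_\alpha)=\bN_{\alpha+1}\subseteq\bN_\alpha$, so both equalities of Lemma~\ref{lem:ifp} apply.

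For (2), let $\cI$ be stable.
Since $\cI^0\subseteq\cI^1=\Gamma(\cI^0)$ and $\OB_{\cI^1}$ is satisfiable, Lemma~\ref{lem:prime} with $X=S=\cI^0$ gives $\Gamma'(\cI^0)=\cI^1$.
Also $\Gamma(\cI^1)=\cI^0$, so $\IFP(\cI)=\cI$ by Lemma~\ref{lem:ifp}.
\end{proof}

For function-free $\kb$, part (1) is the theorem of \cite{AZRL}.
As in logic programming, the stages after $\omega$ cannot be omitted.
Take $\ont=\emptyset$, let $\mi{nat}$ generate the numerals, and add the rules
\[ p(0).\qquad p(s(X))\leftarrow\mi{nat}(X),\lpnot q(X).\qquad q(X)\leftarrow\mi{nat}(X),\lpnot p(X).\qquad r\leftarrow q(X). \]
Then $r\in\bN_\omega\setminus\bN_{\omega+1}$.

\subsection{Exactness}

\begin{theorem}\label{thm:exact}
Let $\kb$ be any \hkbfs, coherent or not.
\begin{enumerate}
\item $\lfp(\CFP)$ is the set of valid clauses. In particular, it contains the empty clause if and only if $\kb$ has no three-valued MKNF model.
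\item $\cU_\infty$ is the greatest lower bound of the stable interpretations. Thus $\kb$ has a well-founded model if and only if $\cU_\infty$ is stable, and then $\cU_\infty$ is that model.
\item $\IFP\uparrow\alpha\le\cU_\alpha$ for every ordinal $\alpha$. If $\kb$ is coherent, then $\lfp(\IFP)=\cU_\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $V$ be the set of valid clauses; it contains $\Base$.
Let $C\vee\neg a^i\in\Blk(V)$, with $C$ and $a^i$ as in Definition~\ref{def:cfp}, and let $\cI$ be stable with $a\in\cI^i$.
By \eqref{eq:supported}, $\cI$ falsifies $E^{1-i}$ for some support $E$ of $a$.
Since $\cI$ satisfies $C\vee E^{1-i}$, it satisfies $C$.
So $\Blk(V)\subseteq V$, whence $\CFP(V)\subseteq V$ and $\lfp(\CFP)\subseteq V$.

Conversely, let $\Theta=\lfp(\CFP)$.
This set contains $\Base$ and $\Blk(\Theta)$, and it contains every clause that it entails.
Given $C_0\notin\Theta$, we construct a stable interpretation that falsifies $C_0$.
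Enumerate the variables, and build clauses $C_0\subseteq C_1\subseteq\cdots$ outside $\Theta$ as follows, where $a^i$ is the $n$-th variable.
\begin{itemize}
\item If $C_n\vee a^i\notin\Theta$, put $C_{n+1}=C_n\vee a^i$.
\item Otherwise $C'=C_n\vee\neg a^i$ is not in $\Theta$, since $C_n$ is not. As $C'=C'\vee\neg a^i$ and $\Blk(\Theta)\subseteq\Theta$, there is a support $E$ of $a$ with $C'\vee E^{1-i}\notin\Theta$. Put $C_{n+1}=C'\vee E^{1-i}$.
\end{itemize}
No $C_n$ is a tautology, so $\bigcup_nC_n$ contains exactly one literal of each variable.
Let $\cI$ be the valuation that falsifies these literals.
A clause falsified by $\cI$ is contained in some $C_n$, so it is not in $\Theta$.
Hence $\cI$ satisfies $\Base$.
If $a\in\cI^i$, then the second case was applied to $a^i$, and the support chosen there is disjoint from $\cI^{1-i}$.
So \eqref{eq:supported} holds and $\cI$ is stable.

(2) Apply (1) to the unit clauses, and use Proposition~\ref{prop:models}.

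(3) We use induction on $\alpha$ and Theorem~\ref{thm:transfinite}; only successors need an argument.
Suppose that $\Theta=\CFP\uparrow\alpha$ contains $b^0$ for all $b\in\bP_\alpha$ and $\neg b^1$ for all $b\notin\bN_\alpha$.

If $a\in\Gamma(\bN_\alpha)$, then $a$ has a support $E$ disjoint from $\bN_\alpha$.
The base clause $a^0\vee E^1$ and $\Theta$ entail $a^0$, so $a^0\in\CFP(\Theta)$.

If $a\notin\Gamma'(\bP_\alpha)$, we show that $\Base\cup\Theta\models E^0$ for every support $E$ of $a$, which gives $\neg a^1\in\Blk(\Theta)$.
This is clear if $E$ meets $\bP_\alpha$.
Otherwise, Lemma~\ref{lem:prime} with $X=\bP_\alpha$ and $S=\KA\setminus E$ yields an atom $h\in\Gamma(\KA\setminus E)$ such that $\OB_{\bP_\alpha}\models\neg h$.
By compactness, $\OB_{B\cup\{h\}}$ is unsatisfiable for some finite $B\subseteq\bP_\alpha$, so (B1), (B3) and $\Theta$ entail $\neg h^1$.
Since $E$ is a support of $h$, the clause $h^1\vee E^0$ is in $\Base$, and $E^0$ follows.

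The last claim follows from (2) and Theorem~\ref{thm:transfinite}(2).
\end{proof}

\subsection{Existence of the well-founded model}\label{sec:seeds}

Theorem~\ref{thm:exact} tests for a well-founded model at stage $\ck$, and the test involves inclusions between $\Pi^1_1$ sets.
We now show that a computable stage is enough, provided that $\IFP$ finishes the construction.

Define $\Psi$ by $\Psi(\cI)^i=\Gamma(\cI^{1-i})$ for $i=0,1$.
This operator is monotonic, it maps three-valued interpretations to three-valued ones, and $\Psi(\cI)\le\IFP(\cI)$ by Lemma~\ref{lem:ifp}.
Let $\IFP^*(\cI)$ be the least $\cH\ge\cI$ with $\IFP(\cH)\le\cH$, that is, the least fixpoint of $\cH\mapsto\cI\sqcup\IFP(\cH)$.

\begin{definition}
A \emph{seed} is a three-valued interpretation $\cJ$ such that $\cJ\le\Psi(\cJ)$ and $\OB_{\cJ^1}$ is satisfiable.
\end{definition}

\begin{lemma}\label{lem:seed}
For every seed $\cJ$ there is a stable interpretation $\widehat\cJ$ such that $\widehat\cJ\le\IFP^*(\cI)$ for all $\cI\ge\cJ$.
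\end{lemma}
\begin{proof}
Iterate $\Psi$ from $\cJ$, taking joins at limits.
This gives an increasing chain of three-valued interpretations, which ends in a fixpoint $\widehat\cJ$.
Since $\widehat\cJ^1\subseteq\cJ^1$, this fixpoint is stable.
For $\cH=\IFP^*(\cI)$ we have $\cJ\le\cH$ and $\Psi(\cH)\le\IFP(\cH)\le\cH$, so the whole chain lies below $\cH$.
\end{proof}

\begin{theorem}\label{thm:seed}
For any \hkbfs{} $\kb$, the following are equivalent:
\begin{enumerate}
\item $\kb$ has a well-founded model;
\item there is a hyperarithmetical seed $\cJ\le\cU_\infty$;
\item $\IFP^*(\cU_\alpha)$ is stable for some computable ordinal $\alpha$.
\end{enumerate}
Whenever $\IFP^*(\cU_\alpha)$ is stable, it is the well-founded model.
\end{theorem}
\begin{proof}
Every stable interpretation is a fixpoint of $\IFP$ above $\cU_\alpha$, by Theorems~\ref{thm:transfinite} and~\ref{thm:exact}.
Hence
\begin{equation}\label{eq:below}
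\IFP^*(\cU_\alpha)\le\cI\quad\text{for every stable $\cI$ and every $\alpha$.}
\end{equation}
This proves the last sentence of the theorem, and that (3) implies (1).

Assume (2).
The unit clauses that express $\cJ$ form a hyperarithmetical subset of $\lfp(\CFP)$.
By Proposition~\ref{prop:arith} and (R4), $\cJ\le\cU_\alpha$ for some $\alpha<\ck$.
Lemma~\ref{lem:seed} and \eqref{eq:below} give $\IFP^*(\cU_\alpha)=\widehat\cJ$, so (3) holds.

Now assume (1).
Then $\cU_\infty$ is stable, so it is a seed, but we only know that it is $\Pi^1_1$.
We extract a hyperarithmetical seed from it.
View an interpretation as a set of signed atoms, with $+a$ for a true atom and $-a$ for a false one.
We introduce three kinds of \emph{demands}; each demand has a set of \emph{answers} and at most one \emph{trigger}.
\begin{center}
\begin{tabular}{l|c|l}
One demand for each & Trigger & Answers\\\hline
$a\in\KA$ & $+a$ & $\{-b\mid b\in E\}$, for $E$ a support of $a$\\
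$a\in\KA$ and support $E$ of $a$ & $-a$ & $\{+b\}$, for $b\in E$\\
finite $B\subseteq\KA$ with $\OB_B$ unsatisfiable & none & $\{-b\}$, for $b\in B$
\end{tabular}
\end{center}
A demand is \emph{active} in $\cJ$ if it has no trigger or its trigger is in $\cJ$.
By Lemma~\ref{lem:support} and compactness, a three-valued $\cJ$ is a seed if and only if every demand active in $\cJ$ has an answer contained in $\cJ$.

The relation ``$D$ is an answer to the demand $d$, and $D\subseteq\cU_\infty$'' is $\Pi^1_1$.
By (R2), it contains a partial function $c$ with the same domain and a $\Pi^1_1$ graph.
Since $\cU_\infty$ is a seed, $c$ is defined on every demand active in $\cU_\infty$.

Call a finite sequence $d_0,D_0,\dots,d_n,D_n$ of demands and finite sets a \emph{chain} if $d_0$ has no trigger, each $d_{j+1}$ has its trigger in $D_j$, and
\begin{equation}\label{eq:pi}
(d_j,D_j)\text{ is in the graph of $c$, for all $j\le n$.}
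\end{equation}
Let $\cJ$ be the union of the sets that occur in chains.
Then $\cJ\subseteq\cU_\infty$, so $\cJ$ is three-valued.
If $d$ is active in $\cJ$, then $c(d)$ is defined and $d,c(d)$ starts or extends a chain, so $c(d)\subseteq\cJ$.
Thus $\cJ$ is a seed, and its definition is $\Pi^1_1$.

Finally, replace \eqref{eq:pi} by the $\Sigma^1_1$ condition
\begin{equation}\label{eq:sigma}
(d_j,D)\text{ is not in the graph of $c$, for all $j\le n$ and all $D\neq D_j$.}
\end{equation}
Clearly \eqref{eq:pi} implies \eqref{eq:sigma}.
Conversely, assume \eqref{eq:sigma} and argue by induction on $j$.
Either $j=0$, or the trigger of $d_j$ lies in $D_{j-1}=c(d_{j-1})\subseteq\cU_\infty$.
In both cases $d_j$ is active in $\cU_\infty$, so $c(d_j)$ is defined, and \eqref{eq:sigma} forces $c(d_j)=D_j$.
The two conditions therefore define the same chains, and $\cJ$ is also $\Sigma^1_1$.
\end{proof}

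\subsection{Clauses of bounded length do not suffice}

One may hope to obtain exactness from a better operator on interpretations, or at least on short clauses.
We show that this is impossible, even for operators far more complex than $\CFP$.

\begin{definition}
A \emph{family of width $k$} for an ontology $\ont$ assigns to each \hkbfs{} $\kb=\pair\ont\prog$ a monotonic operator $\Phi_\kb$ on sets of clauses with at most $k$ literals.
The family is
\begin{itemize}
\item \emph{sound} if $\Phi_\kb(\Theta)$ consists of valid clauses whenever $\Theta$ does;
\item \emph{complete} if $U(\lfp(\Phi_\kb))$ is the well-founded model whenever $\kb$ has one;
\item $\Sigma^1_1$ if the relation $C\in\Phi_\kb(\Theta)$ is $\Sigma^1_1$ in $\kb$, $C$ and $\Theta$.
\end{itemize}
\end{definition}

Monotonic operators on interpretations give families of width $1$: apply the operator to $U(\Theta)$ and write the result as unit clauses.
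Such a family is sound if every stable interpretation is a fixpoint of the operator.

\begin{theorem}\label{thm:width}
Let $\ont$ be a satisfiable equality-free ontology.
\begin{enumerate}
\item If $\pi(\ont)$ is consistent with every finite set of ground atoms, then every \hkbfs{} $\pair\ont\prog$ is coherent, so $\lfp(\IFP)$ is its well-founded model.
\item Otherwise, there is no sound and complete $\Sigma^1_1$ family of width $k$ for $\ont$, for any $k\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) By compactness $\OB_\KA$ is satisfiable, so $\cJ=\pair\emptyset\emptyset$ is a seed.
Lemma~\ref{lem:seed} gives $\widehat\cJ\le\lfp(\IFP)$, and Theorem~\ref{thm:transfinite}(2) gives the reverse inequality.
So $\lfp(\IFP)$ is stable.

(2) Let $B$ be a minimal finite set of ground atoms inconsistent with $\pi(\ont)$.
It is nonempty and consists of DL-atoms.
Put $B_0=\{b\in B\mid\pi(\ont)\models b\}$.
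We construct a program that guesses an infinite path in the graph $G_e$ of (R1).
Whether a node is selected is recorded as the parity of $k+1$ bits, so that no $k$ of them reveal it.

\emph{Construction.}
We identify numbers with numerals, and use predicates that do not occur in $\ont$.
From $e$ one can compute a definite program $\mathcal{D}_e$ whose least model interprets $\mi{nat}$ as the set of numerals and $\mi{edge}$ as the edge relation of $G_e$ \cite{Lloyd}; guarding variables by $\mi{nat}$ makes it DL-safe.
A word $\sigma\in\{0,1\}^{k+1}$ is \emph{even} or \emph{odd} according to the sum of its letters, and $[\sigma](X)$ abbreviates $c_{0,\sigma_0}(X),\dots,c_{k,\sigma_k}(X)$.
Let $\mathcal{Q}_e$ consist of $\mathcal{D}_e$ and the rules
\[
\begin{array}{ll}
u\leftarrow\lpnot u.\qquad \mi{on}\leftarrow\lpnot\mi{off}.\qquad \mi{off}\leftarrow\lpnot\mi{on}. & \\
c_{j,l}(X)\leftarrow\mi{nat}(X),\lpnot c_{j,1-l}(X). & (0\le j\le k,\ l\in\{0,1\})\\
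\mi{ok}(X)\leftarrow\mi{nat}(X),u. & \\
\mi{ok}(s(X))\leftarrow[\sigma](s(X)). & (\sigma\text{ even})\\
\mi{ok}(X)\leftarrow[\sigma](X),\mi{edge}(X,Y),[\tau](Y). & (\sigma,\tau\text{ odd})\\
\mi{fail}\leftarrow u,\mi{nat}(X),\lpnot\mi{ok}(X). &
\end{array}
\]
Let $\kb_e$ have ontology $\ont$, and let its program be $\mathcal{Q}_e$ together with the rules $b\leftarrow\mi{fail},\mi{off}$ for $b\in B$.

\emph{Stable interpretations.}
For $S\subseteq\KA$, let $L$ be the least model of $\mathcal{Q}_e/S$.
If $L$ contains both $\mi{fail}$ and $\mi{off}$, then $B\subseteq\Gamma(S)$, so $\OB_{\Gamma(S)}$ is unsatisfiable.
Otherwise $\Gamma(S)=L\cup B_0$: as $\ont$ is satisfiable and equality-free and $L$ has no DL-atoms, $\OB_{L\cup B_0}$ is satisfiable and entails no further known atom.
So the stable interpretations of $\kb_e$ are those of $\mathcal{Q}_e$ alone in which $\mi{fail}$ or $\mi{off}$ is false, extended by making $B_0$ true and $B\setminus B_0$ false.

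In a stable interpretation of $\mathcal{Q}_e$, the atoms of $\mathcal{D}_e$ have their values in its least model, $u$ is undefined, and the $c_{j,l}$ and $\mi{ok}$ atoms are false on non-numerals.
In the pair $\mi{on},\mi{off}$ and in each pair $c_{j,0}(x),c_{j,1}(x)$, either one atom is true and the other false, or both are undefined.
These choices are independent.
We record them by the value $z$ of $\mi{off}$ and by a map $v:\mathbb{N}\to\{0,1,*\}^{k+1}$, where $v(x)_j=l$ if $c_{j,l}(x)$ is true, and $v(x)_j=*$ if the pair is undefined.
Words containing $*$ are neither even nor odd.
The choices determine the remaining values:
\begin{itemize}
\item $\mi{ok}(x)$ is true if $x>0$ and $v(x)$ is even, or if $v(x)$ and $v(y)$ are odd for some edge $(x,y)$. Otherwise it is undefined.
\item $\mi{fail}$ is false if $\mi{ok}(x)$ is true for all $x\in\mathbb{N}$, in which case we call $v$ \emph{good}. Otherwise it is undefined.
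\end{itemize}
Write $\cI(v,z)$ for this interpretation, extended to $B$ as above.
The stable interpretations of $\kb_e$ are then the $\cI(v,z)$ such that $v$ is good or $z$ is false.

If $v$ is good, then it contains no $*$, the word $v(0)$ is odd, and every node with an odd word has a successor with an odd word.
So $G_e$ has an infinite path from $0$.
Conversely, given such a path, every $*$-free $v$ that is odd exactly on its nodes is good.

Let $v_*$ have $*$ everywhere.
If there is no infinite path from $0$, then $\cI(v_*,\text{false})$ is the least stable interpretation.
If there is one, take a good $v$.
A stable interpretation below both $\cI(v_*,\text{false})$ and $\cI(v,\text{undefined})$ would have to be $\cI(v_*,\text{undefined})$, which is not stable.
Hence
\begin{equation}\label{eq:reduction}
\kb_e\text{ has a well-founded model}\iff G_e\text{ has no infinite path from }0,
\end{equation}
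and $\mi{off}$ is false in that model.

\emph{Short valid clauses.}
For $*$-free $v$, obtain $\cI^+(v,z)$ from $\cI(v,z)$ by making $\mi{ok}(x)$ true for all $x\in\mathbb{N}$ and $\mi{fail}$ false; this changes nothing if $v$ is good.
Let $\Theta_e$ be the set of clauses with at most $k$ literals that hold in
\begin{enumerate}
\item[(a)] every $\cI(v,\text{false})$ such that $v(x)=*\cdots*$ for all but finitely many $x$, and
\item[(b)] every $\cI^+(v,z)$ such that $v$ is $*$-free and $v(x)=0\cdots0$ for all but finitely many $x$.
\end{enumerate}
These maps $v$ are finite objects, so $\Theta_e$ is arithmetical, uniformly in $e$.
By (b), $\neg\mi{off}^1\notin\Theta_e$.

We claim that if $G_e$ has an infinite path from $0$, then $\Theta_e$ is exactly the set of valid clauses with at most $k$ literals.
Let $Z$ be a set of at most $k$ known atoms.
It suffices to show that the stable interpretations and those in (a) and (b) have the same restrictions to $Z$.
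\begin{itemize}
\item The interpretations in (a) are stable.
\item Take $\cI^+(v,z)$ in (b). For each $x$ there is a position $j$ such that neither $c_{j,0}(x)$ nor $c_{j,1}(x)$ is in $Z$. Changing $v(x)_j$ where necessary gives a $*$-free $v'$ that is odd exactly on the path. Then $\cI(v',z)=\cI^+(v',z)$ is stable and agrees with $\cI^+(v,z)$ on $Z$.
\item Take a stable $\cI(v,z)$ with $v$ good. Reset $v(x)$ to $0\cdots0$ for every $x$ that is not an argument of an atom of $Z$. For the resulting $v'$, the interpretation $\cI^+(v',z)$ is in (b) and agrees with $\cI(v,z)$ on $Z$.
\item Take a stable $\cI(v,\text{false})$ with $v$ not good. Keep $v$ on the arguments of the atoms of $Z$. For each true $\mi{ok}(x)\in Z$ with $v(x)$ odd, also keep it on one successor $y$ of $x$ with $v(y)$ odd. Put $*\cdots*$ elsewhere. No $\mi{ok}$ atom becomes true, the true ones in $Z$ stay true, and $\mi{fail}$ stays undefined. The result is in (a) and agrees with $\cI(v,\text{false})$ on $Z$.
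\end{itemize}
This proves the claim.

\emph{Conclusion.}
Suppose that $\Phi$ is a sound and complete $\Sigma^1_1$ family of width $k$.
If $G_e$ has an infinite path from $0$, then $\Phi_{\kb_e}(\Theta_e)\subseteq\Theta_e$ by the claim and soundness.
If it has none, completeness gives $\neg\mi{off}^1\in\lfp(\Phi_{\kb_e})\setminus\Theta_e$, so by monotonicity $\Phi_{\kb_e}(\Theta_e)\not\subseteq\Theta_e$.
Thus $G_e$ has no infinite path from $0$ if and only if some clause belongs to $\Phi_{\kb_e}(\Theta_e)\setminus\Theta_e$.
This is a $\Sigma^1_1$ condition on $e$, contrary to (R1).
\end{proof}

Case (2) already arises for the single disjointness axiom $A_1\sqcap A_2\sqsubseteq\bot$.
To state its consequence for approximation fixpoint theory \cite{DMT,LY22}, write an interpretation as $(X,Y)=(\cI^0,\cI^1)$.
An \emph{approximator} $\mathcal{A}$ is, in particular, a monotonic operator on interpretations.
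Its \emph{stable fixpoints} are the fixpoints of the monotonic operator
\[ \mi{St}(X,Y)=\bigl(\lfp(\mathcal{A}(\cdot,Y)^0),\ \lfp(\mathcal{A}(X,\cdot)^1)\bigr). \]

\begin{corollary}\label{cor:sharp}
The set of {\hkbfs}s that have a well-founded model is $\Pi^1_1$-complete.
Moreover, the following hold for the {\hkbfs}s over any fixed ontology as in Theorem~\ref{thm:width}(2).
\begin{enumerate}
\item Having a well-founded model is still $\Pi^1_1$-complete.
\item For every computable ordinal $\alpha$, some \hkbfs{} has a well-founded model that differs from $\IFP^*(\cU_\alpha)$.
\item There is no uniformly hyperarithmetical family of approximators $\mathcal{A}_\kb$ such that every stable interpretation of $\kb$ is a stable fixpoint of $\mathcal{A}_\kb$, and the least stable fixpoint is the well-founded model whenever $\kb$ has one.
\end{enumerate}
\end{corollary}
\begin{proof}
Being a seed is arithmetical and $\cJ\le\cU_\infty$ is $\Pi^1_1$, uniformly in $\kb$ and $\cJ$.
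By (R3), condition (2) of Theorem~\ref{thm:seed} is therefore $\Pi^1_1$ in $\kb$.
Hardness, also for a fixed ontology, follows from \eqref{eq:reduction} and (R1).

For (2), note that the fixpoints in \eqref{eq:ifp} are reached by finite derivations, so $\IFP$ is arithmetical.
By (R4), the monotonic operator $\cI\mapsto\cU_\alpha\sqcup\IFP(\cI)$ is hyperarithmetical, uniformly in $\kb$.
It fixes every stable interpretation, and its least fixpoint is $\IFP^*(\cU_\alpha)$.
By Theorem~\ref{thm:width}, it is not complete.

For (3), suppose that such a family exists, and put $\Phi(X,Y)=\bigl(\mathcal{A}(X,Y)^0,\ \lfp(\mathcal{A}(X,\cdot)^1)\bigr)$.
This operator is monotonic and fixes every stable fixpoint of $\mathcal{A}$.
So it is sound, and $\lfp(\Phi)\le\lfp(\mi{St})$.
If $(X,Y)=\lfp(\Phi)$, then $X$ is a fixpoint of $\mathcal{A}(\cdot,Y)^0$, so $\mi{St}(X,Y)\le(X,Y)$.
Hence $\lfp(\Phi)=\lfp(\mi{St})$, and $\Phi$ is complete.
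Finally, $a$ is false in $\Phi(X,Y)$ if and only if there is a set $Y'$ with $\mathcal{A}(X,Y')^1\subseteq Y'$ and $a\notin Y'$.
So $\Phi$ is $\Sigma^1_1$, contrary to Theorem~\ref{thm:width}.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}

We extended the theorem of Alberti et al.\ to HKBs with function symbols, and strengthened their construction to one that gives the well-founded MKNF model whenever it exists.
Each step of the new construction is arithmetical, and for each \hkbfs{} with a well-founded model it is needed only up to a computable ordinal.
Its price is the use of clauses of unbounded length.
Over the ontologies of Theorem~\ref{thm:width}(2), no sound monotonic $\Sigma^1_1$ operator on clauses avoids that price.

Two directions remain open.
One is to use the clausal fixpoint in the probabilistic language of \cite{ALRZ}, with worlds that need not be coherent.
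The other is to find syntactic classes of {\hkbfs}s for which finitely many steps of $\CFP$ suffice and queries can be answered effectively.

\appendix

\section{Three-valued MKNF models of HKBs with function symbols}\label{app:models}

\begin{proof}[Proof of Proposition~\ref{prop:models}]
The standard name assumption does not affect satisfiability of sets of sentences in the signature of $\kb$, even infinite ones.
Indeed, given a countable model, let the additional constants name all its elements, and pull all relations, including equality, back to the ground terms.
In the other direction, take the quotient by the congruence.

Let $\At(M)$ be the set of known atoms that hold throughout $M$.
By the previous paragraph, $\At(\Mod(S))=\{a\in\KA\mid\OB_S\models a\}$.
In particular, $\At(\Mod(\Gamma(S)))=\Gamma(S)$.

A ground rule is true exactly when a true body implies a true head and a non-false body implies a non-false head.
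So $(M',N')$ satisfies $\kb$ relative to $(M,N)$ if and only if
\begin{quote}
$(*)$\quad $\pi(\ont)$ holds throughout $M'$, the set $\At(M')$ is closed under the rules of $\prog/\At(N)$, and the set $\At(N')$ is closed under the rules of $\prog/\At(M)$.
\end{quote}
Put $M^\circ=\Mod(\Gamma(\At(N)))$ and $N^\circ=\Mod(\Gamma(\At(M)))$.
If $(*)$ holds, then $\At(M')$ and $\At(N')$ are also closed under entailment from $\pi(\ont)$.
They therefore contain $\Gamma(\At(N))$ and $\Gamma(\At(M))$, respectively, and so
\begin{equation}\label{eq:max}
M'\subseteq M^\circ\quad\text{and}\quad N'\subseteq N^\circ.
\end{equation}

Let $\cI$ be stable, and put $(M,N)=(\Mod(\cI^0),\Mod(\cI^1))$.
This is an interpretation pair with $\At(M)=\cI^0$ and $\At(N)=\cI^1$, and it satisfies $(*)$ relative to itself.
Since $(M^\circ,N^\circ)=(M,N)$, it is maximal by \eqref{eq:max}.
So it is a model, and $\mathbf{K}a$ has the value of $a$ in $\cI$.

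Conversely, let $(M,N)$ be a model.
By \eqref{eq:max}, $M\subseteq M^\circ$ and $N\subseteq N^\circ$.
Since $\At(M)\subseteq\At(N)$, we have $N^\circ\subseteq M^\circ$, with equality if $M=N$.
The interpretation pair $(M^\circ,N^\circ)$ satisfies $(*)$ relative to $(M,N)$, so by maximality it equals $(M,N)$.
Hence $\At(M)=\Gamma(\At(N))$ and $\At(N)=\Gamma(\At(M))$.
As $N\neq\emptyset$, the interpretation with $\cI^0=\At(M)$ and $\cI^1=\At(N)$ is stable, and its image is $(M,N)$.

Finally, $\Mod$ and $\At$ reverse inclusions and are mutually inverse on the sets involved.
So, for stable $\cI$ and $\cJ$, we have $\cI\le\cJ$ if and only if $\Mod(\cJ^0)\subseteq\Mod(\cI^0)$ and $\Mod(\cI^1)\subseteq\Mod(\cJ^1)$.
This gives the statement on well-founded models.
\end{proof}

Suppose now that $\ont$ is equality-free and that the rules are universally quantified, so that all their instances over the standard names must be true.
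By DL-safety, an instance outside the grounding has a positive non-DL body atom $a$ that contains an additional constant.
If $S\subseteq\KA$ and $\OB_S$ is satisfiable, some member of $\Mod(S)$ falsifies $a$.
So the instance is true whenever $N'$ has the form $\Mod(S)$.
Condition $(*)$ thus remains necessary for all pairs $(M',N')$, and sufficient for those in which $N'$ has this form.
The proof above uses nothing more, so the quantified and the ground readings have the same three-valued MKNF models.

\end{document}
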